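\documentclass[11pt]{amsart}
\usepackage[letterpaper,top=3.5cm,bottom=3.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\post}{\rho_{\rm post}}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{newremark}{\begin{remark}}{\hfill$\lozenge$\end{remark}}
\numberwithin{equation}{section}

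\begin{document}
\title[Slowest Rates of Gaussian Approximate Gradient Flows]{The Slowest Convergence Rates of\\ Gaussian Approximate Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gradient flows restricted to Gaussians are a standard way to approximate a distribution known up to normalization. They converge exponentially for strongly logconcave targets. In contrast, Chen, Huang, Huang, Reich and Stuart gave one-dimensional polynomial potentials of degree $D$ for which the error decays like $t^{-1/K}$ with $K=D/2-1$. This paper determines how much slower the convergence can be. Our first contribution is a limit on all such examples: whenever the energy is finite on every Gaussian, each trajectory converges at some algebraic rate, and for potentials of degree $D$ in dimension $d$ one has $K<D^{d(d+3)/2}$. Our second contribution is a matching construction. The worst exponent is $K=D^{(1/2+o(1))d^2}$ as $d,D\to\infty$, so essentially every entry of the covariance contributes a factor to it. Our third contribution concerns quartic potentials, the lowest degree beyond the Gaussian case. Using sets without arithmetic progressions, we construct quartic potentials whose best Gaussian approximation is approached with $K=2^{d^{2-o(1)}}$. The results hold for the Fisher-Rao metric, the Wasserstein metric and every other smooth metric on the Gaussian family.
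\end{abstract}
\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
\subsection{The Gaussian Approximation Problem}
Consider a target density $\post(\theta)\propto\exp(-\Phi(\theta))$ on $\R^d$. Gaussian variational inference looks for the Gaussian $\rho_a=\mathcal N(m,C)$ closest to $\post$ in Kullback--Leibler (KL) divergence. The parameter $a=(m,C)$ ranges over
\[
\cA=\{(m,C): m\in\R^d,\ C\succ0\},\qquad N:=\dim\cA=d(d+3)/2 .
\]
Up to an additive constant, $\mathrm{KL}[\rho_a\Vert\post]$ equals the energy
\begin{equation}\label{eq:energy}
\EE(a)=\E_{\rho_a}[\Phi]-\tfrac12\log\det C .
\end{equation}

\subsection{Gaussian Approximate Gradient Flows}
A smooth Riemannian metric $\fM$ on $\cA$ turns this problem into the dynamical system
\begin{equation}\label{eq:flow}
\frac{\dd a_t}{\dd t}=-\fM(a_t)^{-1}\nabla\EE(a_t).
\end{equation}
Write $g=\E_{\rho_a}[\nabla\Phi]$ and $H=\E_{\rho_a}[\nabla\nabla\Phi]$. The two most common cases are
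\begin{align*}
\text{Fisher-Rao:}&\quad \dot m=-Cg, &&\dot C=C-CHC,\\
\text{Wasserstein:}&\quad \dot m=-g, &&\dot C=2I-HC-CH.
\end{align*}
Chen, Huang, Huang, Reich and Stuart \cite{CHHRS} studied these flows, and the flow of the Euclidean metric, for Gaussian, logconcave and general targets. Their result for general targets is negative \cite[Theorem 5.8]{CHHRS}. For $D=6,10,14,\dots$ they construct a potential of degree $D$ on the real line for which all three flows have trajectories with
\begin{equation}\label{eq:rate}
|a_t-a_\infty|=\Theta(t^{-1/K}),
\end{equation}
where $K=D/2-1$. Accuracy $\varepsilon$ then costs time of order $\varepsilon^{-K}$.

We ask how far this result can be pushed. Can one target be slower than every power of $t$? Does a large $K$ need a large degree, or can it occur for quartic potentials, the class that contains the Rosenbrock test problem of \cite{CHHRS}? What is the largest $K$ for a given degree and dimension?

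\subsection{Our Contributions and Paper Organization}
We answer these questions as follows.
\begin{itemize}
\item No target with finite energy on all of $\cA$ is slower than every power (Theorem~\ref{thm:general}). For potentials of degree $D$, the exponent is less than $D^N$ (Theorem~\ref{thm:upper}).
\item There are quartic potentials for which \eqref{eq:rate} holds with $K=2^{d^{2-o(1)}}$, for almost every initialization near a global minimizer of $\EE$ (Theorem~\ref{thm:quartic}). The power $2$ of $d$ is optimal.
\item The bound $D^N$ is sharp on the logarithmic scale (Theorems~\ref{thm:higher} and~\ref{thm:sharp}). The worst exponent is $D^{\Theta(d^2)}$ for all $d,D\ge8$, and it is $D^{(1/2+o(1))d^2}$ as $d,D\to\infty$.
\end{itemize}
The examples are the main part of the work. Each of them is slow for all smooth metrics at once.

Section~\ref{sec:upper} gives the upper bounds on $K$. Section~\ref{sec:lower} gives the examples and explains their design. Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendices.

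\subsection{Literature Survey}
\subsubsection{Gaussian Variational Inference}
Most convergence theory assumes logconcavity. For strongly logconcave targets, exponential convergence of the Wasserstein flow is proved in \cite{LCBBR}. Lai and Chen \cite{LC} obtain global rates and sharp local rates for the Fisher-Rao flow, extending the one-dimensional analysis of \cite{CHHRS}. Acceleration is studied in \cite{PJC}. For smooth nonconvex potentials, \cite{DBCS} bounds the number of steps needed to make the gradient small, which does not control the distance to the limit. The slowest examples that we know of are those of \cite{CHHRS} described above.

\subsubsection{\L ojasiewicz Inequalities}
The passage from analyticity to convergence of gradient trajectories is due to \L ojasiewicz \cite{Loj}, and Theorem~\ref{thm:general} is a direct application of it. For polynomials, explicit exponents are given in \cite{Gw,Ko} at isolated zeros and in \cite{DK} in general. They do not apply directly to \eqref{eq:energy}, because of the logarithm. We use the description of \L ojasiewicz exponents by normalized blow-ups \cite{LT}, together with a degree bound of Ein and Lazarsfeld \cite{EL}; see \cite{Hi} for a related use of these tools. The chain of equations $z_{\tau+1}=z_\tau^p$ is the classical source of large exponents for polynomials; see for instance \cite{Ko}. What is new here is that a potential in only $d$ variables can force such a chain on about $d^2/2$ covariance entries.

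\subsubsection{Progression-Free Sets}
The quartic example uses Behrend's sets \cite{Be}, through the construction of Ruzsa and Szemer\'edi \cite{RS}. Using such sets to isolate many independent scalar products inside one bilinear map is a familiar idea in the theory of matrix multiplication \cite{CW}.

\subsection{Notation}
We write $|\cdot|$ for Euclidean and Frobenius norms. The relation $f\lesssim g$ means $f\le cg$ for a constant $c$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Constants may depend on the target, the metric and the trajectory, unless they are called absolute. A nonconstant polynomial is \emph{confining} if its homogeneous part of highest degree is positive away from the origin. In that case $\exp(-\Phi)$ is integrable.

\section{Limits on Slow Convergence}\label{sec:upper}
In this section we bound the exponent $K$ from above, first qualitatively for general targets and then explicitly for polynomial potentials. The metric $\fM$ is an arbitrary smooth Riemannian metric on $\cA$.

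\subsection{General Posterior Case}
Gradient flows of smooth functions can converge logarithmically slowly, or fail to converge. Neither happens here, because averaging against a Gaussian makes $\EE$ analytic even when $\Phi$ is rough.

\begin{theorem}\label{thm:general}
Let $\Phi:\R^d\to\R$ be measurable with $\exp(-\Phi)$ integrable, and assume that $\mathrm{KL}[\rho_a\Vert\post]<\infty$ for all $a\in\cA$. Then every solution of \eqref{eq:flow} exists for all $t\ge0$ and converges to a stationary point $a_\infty\in\cA$. Moreover, $|a_t-a_\infty|=\bigO(t^{-1/K})$ for some $K<\infty$.
\end{theorem}
We prove this in Appendix~\ref{proof:general}.

\subsection{Polynomial Potential Case}
For polynomial potentials the exponent is controlled by the degree and the dimension alone. The stationary points need not be isolated.

\begin{theorem}\label{thm:upper}
Let $\Phi$ be a polynomial of degree at most $D$ with $\exp(-\Phi)$ integrable, and put $B=D^N$. Near every stationary point $a_\star$,
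\begin{equation}\label{eq:loj}
|\EE(a)-\EE(a_\star)|^{B/(B+1)}\lesssim|\nabla\EE(a)| .
\end{equation}
Consequently Theorem~\ref{thm:general} holds with $K=D^N-1$.
\end{theorem}
The proof is in Appendix~\ref{proof:upper}.

\begin{newremark}\label{rem:compare}
The same proof gives $B=D^{2d}$ when $C$ is restricted to be diagonal, and $B=(D-1)^d$ for gradient descent on $\Phi$ itself. An exponent of size $D^{\Theta(d^2)}$ can therefore only come from the correlations.
\end{newremark}

\section{Slowly Converging Examples}\label{sec:lower}
In this section we show that the correlations do produce such exponents. Sections~\ref{ssec:quartic} and~\ref{ssec:higher} state the results, and Section~\ref{ssec:design} describes the construction.

\begin{definition}[Slow Minimizer]
A strict local minimizer $a_\star$ of $\EE$ is \emph{slow of order $K$} if, for every smooth metric $\fM$, it has a neighborhood with the following property. Every solution of \eqref{eq:flow} starting there converges to $a_\star$, and for Lebesgue almost every starting point $|a_t-a_\star|=\Theta(t^{-1/K})$ as $t\to\infty$.
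\end{definition}

\subsection{Quartic Potential Case}\label{ssec:quartic}
\begin{theorem}\label{thm:quartic}
For every $d\ge48$ there is a confining quartic polynomial $\Phi$ on $\R^d$ such that $\EE$ has a global minimizer which is slow of order
\[
K=2^{T+1}-2,\qquad\text{where}\quad T\ge d^2e^{-c\sqrt{\log d}}
\]
and $c$ is an absolute constant.
\end{theorem}
A small change in the construction splits the slow minimizer into many nondegenerate ones.

\begin{proposition}\label{prop:many}
With the same $d$ and $T$, there is a confining quartic polynomial for which $\EE$ has at least $2^T$ nondegenerate global minimizers.
\end{proposition}
For comparison, such a target has at most $3^d$ nondegenerate modes, by B\'ezout's theorem. Both statements are proved in Appendix~\ref{proof:quartic}.

\subsection{Higher Degree Case}\label{ssec:higher}
From degree eight on, the factor $e^{-c\sqrt{\log d}}$ is not needed.

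\begin{theorem}\label{thm:higher}
Let $p\ge2$ and $d\ge8$ be integers, and put $K_n=2p^{\binom{n-2}{2}}-2$. For each of the following properties there is a confining polynomial of degree $4p$ on $\R^d$ that has it:
\begin{enumerate}
\item $\EE$ has a global minimizer which is slow of order $K_n$, with $n=\lfloor d/2\rfloor$;
\item $\EE$ has a local minimizer which is slow of order $K_n$, with $n=d-\lceil d/p\rceil$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{proof:higher}. To compare it with Section~\ref{sec:upper}, fix a smooth metric in each dimension. Let $K_\star(d,D)$ be the infimum of all $K$ such that $|a_t-a_\infty|=\bigO(t^{-1/K})$ for every trajectory and every target whose potential is a polynomial of degree at most $D$.

\begin{theorem}\label{thm:sharp}
For every choice of the metrics, the following hold:
\begin{enumerate}
\item $\log K_\star(d,D)=\bigl(\tfrac12+o(1)\bigr)d^2\log D$ as $\min\{d,D\}\to\infty$;
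\item $\log K_\star(d,D)=\Theta(d^2\log D)$ for all $d,D\ge8$, with absolute constants;
\item $\log K_\star(d,D)=d^{2-o(1)}$ as $d\to\infty$, for $4\le D\le7$.
\end{enumerate}
\end{theorem}
Indeed, Theorem~\ref{thm:upper} gives $\log K_\star\le\frac12d(d+3)\log D$. Theorem~\ref{thm:higher} with $p=\lfloor D/4\rfloor$ gives $\log K_\star\ge\binom{d-\lceil d/p\rceil-2}{2}\log p$. These two bounds prove (1) and (2), and Theorem~\ref{thm:quartic} supplies the lower bound in (3).

\begin{newremark}
The slowdown is caused by the restriction to Gaussians. The Fisher-Rao flow in the full density space is $\rho_t\propto\rho_0^{e^{-t}}\post^{1-e^{-t}}$ \cite[Appendix B]{CHHRS}. For our targets and Gaussian $\rho_0$, the function $\log(\rho_0/\post)$ has exponential moments under $\post$, so that flow converges exponentially.
\end{newremark}

\subsection{Design Ingredients of the Examples}\label{ssec:design}
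We want $T$ entries $z_1,\dots,z_T$ of $C-C_\star$, where $C_\star$ is the limiting covariance, to feel the energy
\begin{equation}\label{eq:chain}
Q_p(z)=(z_2-z_1^p)^2+\dots+(z_T-z_{T-1}^p)^2+z_T^{2p}.
\end{equation}
Along the curve on which the first $T-1$ squares vanish, $Q_p=z_1^{2p^T}$. Errors of lower order would destroy this flatness, so the construction has to be exact. There are three obstacles.

First, the entropy term in \eqref{eq:energy} is strictly convex in $C$ and is not a polynomial. We cancel it by symmetry. We start from a potential with a large symmetry group whose best Gaussian approximations break that symmetry. The energy is then constant on an orbit of dimension of order $d^2$.

Second, most polynomials in $C$ are not expectations. For example, $C_{12}C_{34}$ only occurs together with $C_{13}C_{24}+C_{14}C_{23}$. We pin some entries of $C$, and order the others so that every unwanted term contains two pinned factors. Such terms are absorbed by the quadratic growth of the energy in the pinned directions.

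Third, for quartic $\Phi$ the expectation is only quadratic in $C$, so our penalties can impose only linear equations. The squares in $z_{\tau+1}=z_\tau^2$ must then come from the orbit, which is an orthogonal group. The orthogonality relations contain one matrix product, and a progression-free set lets us read $d^{2-o(1)}$ separate squares from it.

\section{Conclusions}\label{sec:conclusion}
Gaussian approximate gradient flows with everywhere finite energy converge at least algebraically. For polynomial potentials, the worst exponent is exponential in the number of variational parameters, and no smooth metric avoids it. In particular, affine invariance does not.

As in \cite{CHHRS}, the examples are specially constructed targets, and the slow quantity is the error in the parameters. The gap $\EE(a_t)-\EE(a_\infty)$ decays faster than $1/t$, so it is a poor guide to that error. Two questions remain open. For degrees four and six, our bounds on $\log K_\star$ differ by a factor $e^{\bigO(\sqrt{\log d})}$. For large degrees, we attain the constant $1/2$ at local minimizers, but only $1/8$ at global minimizers.

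\appendix

\section{Proofs for the Limits on Slow Convergence}
\subsection{Proof of Theorem~\ref{thm:general}}\label{proof:general}
\begin{proof}
\textbf{Step 1 (Analyticity).} The negative part of $\Phi$ is at most $e^{-\Phi}$. With the assumption, this shows that $|\Phi|$ is integrable against every Gaussian. Hence $\int\Phi(\theta)\exp(b^\top\theta-\frac12\theta^\top P\theta)\,\dd\theta$ converges locally uniformly for complex $b$ and complex symmetric $P$ with $\operatorname{Re}P\succ0$, and is holomorphic there. Substituting $(b,P)=(C^{-1}m,C^{-1})$ shows that $\EE$ is real analytic on $\cA$.

\smallskip\noindent
\textbf{Step 2 (Compactness).} For every measurable set $S$, the data processing inequality gives
\[
\rho_a(S)\log\bigl(1/\post(S)\bigr)\le\mathrm{KL}[\rho_a\Vert\post]+\log2 .
\]
So on a given sublevel set of $\EE$ there is $\delta>0$ such that $\post(S)\le\delta$ implies $\rho_a(S)\le1/4$. Taking for $S$ the complement of a large ball bounds $m$ and $C$. Next take for $S$ the intersection of this ball with a thin slab. It follows that all slabs of a certain fixed width have $\rho_a$-mass at most $1/2$, which bounds the eigenvalues of $C$ from below. Thus sublevel sets are compact in $\cA$. Each solution therefore exists for all $t\ge0$ and has an accumulation point $a_\infty$.

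\smallskip\noindent
\textbf{Step 3 (Rate).} Put $f=\EE-\EE(a_\infty)$. We may assume that the trajectory is not constant, so $f(a_t)>0$. By the \L ojasiewicz gradient inequality for analytic functions \cite{Loj}, there is $B>1$ with $|f|^{B/(B+1)}\lesssim|\nabla f|$ near $a_\infty$. In that neighborhood $-\dot f\asymp|\nabla f|^2$ and $|\dot a_t|\asymp|\nabla f|$. Therefore
\[
-\frac{\dd}{\dd t}f^{1/(B+1)}\gtrsim|\dot a_t|,\qquad -\dot f\gtrsim f^{2B/(B+1)} .
\]
By the first inequality, a trajectory that comes close enough to $a_\infty$ has too little length left to exit the neighborhood. It thus converges to $a_\infty$, which must be stationary, and $|a_t-a_\infty|\lesssim f(a_t)^{1/(B+1)}$. The second inequality gives $f(a_t)=\bigO(t^{-(B+1)/(B-1)})$. The theorem follows with $K=B-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{proof:upper}
We use the degree bound from the main theorem of \cite{EL}, applied to projective space. Let $\mathcal J\ne0$ be an ideal sheaf on $\mathbb P^N(\mathbb C)$ generated by forms of degree $D$. Let $\nu:V\to\mathbb P^N$ be the normalization of the blow-up of $\mathcal J$. Then $V$ is a normal projective variety, and $\mathcal J$ pulls back to the ideal of an effective Cartier divisor $\sum_ir_iE_i$, with $E_i$ prime. The bound states that
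\begin{equation}\label{eq:EL}
\sum_ir_i\,D^{\dim\nu(E_i)}\deg\nu(E_i)\le D^N .
\end{equation}
In particular, every $r_i$ is at most $B=D^N$.

\begin{proof}
Use the coordinates $(m,L)$, where $C=LL^\top$ and $L$ is lower triangular with positive diagonal. Then $\EE=P(m,L)-\sum_i\log L_{ii}$. Here $P=\E[\Phi(m+LZ)]$, with $Z$ standard normal, is a polynomial of degree at most $D$. Let $G$ be the polynomial map with the $N$ components
\[
\partial_{m_i}P,\qquad\partial_{L_{ij}}P\quad(i>j),\qquad L_{ii}\,\partial_{L_{ii}}P-1 .
\]
They have degree at most $D$ and are not all zero. Homogenize them to degree $D$, and let $\mathcal J$ be the ideal sheaf they generate.

The function $f=\EE-\EE(a_\star)$ extends holomorphically to a complex neighborhood $\Omega$ of $a_\star$ on which $|\nabla f|\asymp|G|$. It is constant on each irreducible component of the germ of its critical set at $a_\star$. After shrinking $\Omega$, it therefore vanishes on $\{G=0\}\cap\Omega$.

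At a general point of $E_i\cap\nu^{-1}(\Omega)$, both $V$ and $E_i$ are smooth. Choose local coordinates with $E_i=\{y_1=0\}$. Then $f\circ\nu=0$ on $\{y_1=0\}$, and
\[
\partial_{y_1}(f\circ\nu)=(\nabla f\circ\nu)\cdot\partial_{y_1}\nu=\bigO(|y_1|^{r_i}).
\]
So $f\circ\nu$ vanishes along $E_i$ to order at least $r_i+1$.

Near any point of $\nu^{-1}(\Omega)$, let $\gamma$ be a local generator of the pulled back ideal, so that $|\gamma|\asymp|G\circ\nu|$. Along each $E_i$, the meromorphic function $(f\circ\nu)^B/\gamma^{B+1}$ has order at least
\[
B(r_i+1)-(B+1)r_i=B-r_i\ge0,
\]
by \eqref{eq:EL}. Since $V$ is normal, this function is holomorphic, and hence locally bounded. Since $\nu$ is proper and surjective, $|f|^B\lesssim|G|^{B+1}$ near $a_\star$. This is \eqref{eq:loj}, and Step 3 of Appendix~\ref{proof:general} gives the rate.
\end{proof}

\section{Proofs for the Slowly Converging Examples}
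\subsection{Preliminaries}\label{app:prelim}
We first reduce slow convergence to a two-sided bound on the \emph{gap} $F=\EE-\EE(a_\star)$.

\begin{lemma}\label{lem:rate}
Let $\mu\ge2$ be an integer. Suppose that $F\asymp s^{2\mu}+|w|^2$ in analytic coordinates $(s,w)\in\R\times\R^{N-1}$ centered at $a_\star$. Then $a_\star$ is slow of order $2\mu-2$.
\end{lemma}
\begin{proof}
The quadratic part of $F$ is a positive definite form in $w$. By the Morse lemma with parameters, a change of $w$ gives $F=h(s)+\frac12|w|^2$, where $h(s)=\min_wF(s,w)\asymp s^{2\mu}$ is analytic. After a change of $s$ we have $F=s^{2\mu}/(2\mu)+\frac12|w|^2$. Small sublevel sets in this chart are forward invariant and contain no other stationary point. All trajectories in them converge to $a_\star$.

Put $u=s^{2\mu-1}$. The flow reads $(\dot s,\dot w)=-\Gamma(s,w)(u,w)$, with $\Gamma$ smooth and positive definite. Hence, for $w\neq0$,
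\[
\frac{\dd}{\dd t}|w|\le-c_1|w|+c_2|u|,\qquad|\dot u|\le\delta(|u|+|w|).
\]
Here $c_1,c_2>0$ are fixed, and $\delta$ is as small as we wish on a small sublevel set. Let $A=2c_2/c_1$. At a nonzero point with $|w|=A|u|$,
\[
\frac{\dd}{\dd t}\bigl(|w|-A|u|\bigr)\le\bigl(-\tfrac12c_1+\delta(1+A)\bigr)|w|<0 .
\]
So the region $\{|w|\le A|u|\}$ is forward invariant. Inside it we have $|a-a_\star|\asymp|s|$, $F\asymp s^{2\mu}$ and $-\dot F\asymp u^2\asymp F^{2-1/\mu}$. A nonconstant trajectory that enters it thus satisfies $F(a_t)\asymp t^{-\mu/(\mu-1)}$ and $|a_t-a_\star|\asymp t^{-1/(2\mu-2)}$ for large $t$.

On a trajectory that never enters it, $\frac{\dd}{\dd t}|w|\le-\frac12c_1|w|$ and the speed is $\bigO(|w|)$. Such a trajectory converges exponentially. The linearization at $a_\star$ has one zero eigenvalue and $N-1$ negative ones. By the stable manifold theorem \cite[Chapter IX]{Ha}, the exponentially convergent trajectories lie on a manifold of dimension $N-1$, which is a null set.
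\end{proof}

We build potentials in stages. Fix an even $D\ge4$ and a point $a_\star=(0,C_\star)$, and write $X=C-C_\star$. At every stage we have a polynomial $\Phi$ of degree at most $D$ whose gap satisfies $F\gtrsim|m|^2$. Formula \eqref{eq:energy} defines $\EE$ for any polynomial, even if $\exp(-\Phi)$ is not integrable.

The symbols $\bigO$, $\lesssim$ and $\asymp$ now have two readings. In the \emph{local} reading, the bounds hold near $a_\star$. In the \emph{global} reading, they hold on every compact subset of $\cA$, with constants depending on the subset; then $F\ge0$ everywhere and $a_\star$ is a global minimizer. In either reading, we say that
\begin{itemize}
\item an entry $X_{ij}$ is \emph{pinned} if $X_{ij}^2=\bigO(F)$;
\item a polynomial $R(X)$ is \emph{realizable} if $\E_{\rho_a}[\Psi]=R+\bigO(F)$ for some polynomial $\Psi$ of degree at most $D$.
\end{itemize}
The realizable polynomials form a vector space.

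\begin{lemma}\label{lem:add}
Let $R\ge0$ be realized by $\Psi$, with $R(0)=0$. In the global reading, assume also that $\Psi$ is confining. Then for all small $\varepsilon>0$, the gap $F_\varepsilon$ of $\Phi+\varepsilon\Psi$ satisfies $F_\varepsilon\asymp F+R$.
\end{lemma}
\begin{proof}
We have $F_\varepsilon=F+\varepsilon\E_{\rho_a}[\Psi]=F+\varepsilon R+\varepsilon\,\bigO(F)$. This proves the local statement and the global upper bound.

If $\Psi$ is confining, it is bounded below and $\E_{\rho_a}[\Psi]\to\infty$ as $|m|+|C|\to\infty$. On bounded sets, $F\to\infty$ as $\det C\to0$. So $\mathcal K=\{F\le1,\ \E_{\rho_a}[\Psi]\le1\}$ is compact in $\cA$, and for small $\varepsilon$ we have $F_\varepsilon\ge\frac12F+\varepsilon R$ on $\mathcal K$. Outside $\mathcal K$, we have $F_\varepsilon\ge\min\{\varepsilon,1+\varepsilon\inf\Psi\}>0$ for small $\varepsilon$. The lower bound follows on every compact set.
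\end{proof}
We call this operation \emph{adding the penalty $R$}. Pinned entries stay pinned under it.

\begin{lemma}\label{lem:wick}
The following polynomials are realizable, where different letters denote different indices:
\begin{enumerate}
\item $(v^\top Xv)^2$, for every $v\in\R^d$;
\item $X_{ij}^\alpha$ with $2\alpha\le D$, if $X_{ii}$ and $X_{jj}$ are pinned;
\item $X_{ij}^\alpha X_{il}^\beta$ with $2(\alpha+\beta)\le D$, if $X_{ii},X_{jj},X_{ll},X_{jl}$ are pinned;
\item $X_{ij}X_{kl}$, if $X_{ik},X_{il},X_{jk},X_{jl}$ are pinned.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P\mapsto\wick{P}$ be Wick ordering with respect to $C_\star$. This is the linear map on polynomials defined by the generating function $\wick{e^{\xi^\top\theta}}=\exp(\xi^\top\theta-\frac12\xi^\top C_\star\xi)$. It preserves the part of highest degree. Since
\[
\E_{\rho_a}\bigl[\wick{e^{\xi^\top\theta}}\bigr]=\exp\bigl(\xi^\top m+\tfrac12\xi^\top X\xi\bigr),
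\]
a monomial of even degree satisfies
\begin{equation}\label{eq:wick}
\E_{\rho_a}\bigl[\wick{\theta_{i_1}\cdots\theta_{i_{2q}}}\bigr]=\sum_{\text{pairings}}\ \prod_{\text{pairs }\{b,b'\}}X_{i_bi_{b'}}+\bigO(|m|^2).
\end{equation}
The last term is $\bigO(F)$, and so is every product with two pinned factors.

For (1), take $\Psi=\frac13\wick{(v^\top\theta)^4}$. For (3), apply \eqref{eq:wick} to $\theta_i^{\alpha+\beta}\theta_j^\alpha\theta_l^\beta$. The pairings with no pair of type $(i,i)$ contribute $(\alpha+\beta)!\,X_{ij}^\alpha X_{il}^\beta$. Exactly half of the factors are $\theta_i$, so every other pairing contains both a pair of type $(i,i)$ and a pair with indices in $\{j,l\}$. It therefore has two pinned factors. The same argument with $\beta=0$ proves (2). For (4), use $\theta_i\theta_j\theta_k\theta_l$.
\end{proof}

By (1) with $v=e_i,\ e_j,\ e_i+e_j$, we can pin any entry $X_{ij}$ together with $X_{ii}$ and $X_{jj}$. Once all diagonal entries are pinned, the confinement hypothesis in Lemma~\ref{lem:add} can always be met. Indeed, $\sum_i\wick{\theta_i^D}$ then has expectation $\bigO(F)$ by \eqref{eq:wick}, and adding a large multiple of it makes any $\Psi$ confining. In the global reading we do this without further mention.

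\begin{lemma}\label{lem:chain}
Let $\cM\subset\{m=0\}$ be an analytic submanifold through $a_\star$. Let $z_1,\dots,z_T$ be entries of $X$ whose restrictions to $\cM$ have independent differentials at $a_\star$, and let $p\ge2$. If $F\asymp\dist(\cdot,\cM)^2+Q_p(z)$ near $a_\star$, then one more penalty makes $a_\star$ slow of order $2p^T-2$.
\end{lemma}
\begin{proof}
The functionals $X\mapsto v^\top Xv$ span the dual of the space of symmetric matrices. Choose some of them, $y_1,\dots,y_r$, so that $(z,y)$ is a chart of $\cM$ at $a_\star$. Add the penalty $|y|^2$. Put $s=z_1$. Let $w$ consist of local defining functions of $\cM$, the functions $y_j$, and the functions $z_{\tau+1}-z_\tau^p$ for $\tau<T$. Then $(s,w)$ is an analytic chart of $\cA$, and $z_T^p=s^{p^T}+\bigO(|w|)$. The new gap is therefore $\asymp|w|^2+z_T^{2p}\asymp|w|^2+s^{2p^T}$, and Lemma~\ref{lem:rate} applies.
\end{proof}

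The next lemma cancels the entropy. Let $2n\le d$. Split the coordinates into blocks of sizes $n$, $n$ and $d-2n$, and let $W$ be the $(1,2)$ block of $C$. For a matrix $W_\star$ in the orthogonal group $\mathrm O(n)$, set
\[
C_\star=\begin{pmatrix}\sqrt2\,I&W_\star&0\\W_\star^\top&\sqrt2\,I&0\\0&0&I\end{pmatrix}\succ0 .
\]
Let $X^\circ$ collect the entries of $X$ outside the $(1,2)$ and $(2,1)$ blocks.

\begin{lemma}\label{lem:orth}
There is a confining quartic polynomial whose gap satisfies, in the global reading,
\begin{equation}\label{eq:orth}
F\asymp|m|^2+|X^\circ|^2+|WW^\top-I|^2 .
\end{equation}
In particular, near $a_\star$ the gap is comparable to the squared distance to the manifold $\{m=0,\ X^\circ=0,\ W\in\mathrm O(n)\}$.
\end{lemma}
\begin{proof}
Let $J=\diag(I_n,-I_n,I_{d-2n})$ and $\Phi_0(\theta)=\frac18(\theta^\top J\theta-\tr J)^2$. Under $\rho_a$, the form $\theta^\top J\theta$ has mean $\tr(JC)+m^\top Jm$ and variance $2\tr(JCJC)+4m^\top JCJm$. Let $\sigma_1,\dots,\sigma_d$ be the eigenvalues of $C^{1/2}JC^{1/2}$. Since $\prod_i|\sigma_i|=\det C$, the energy of $\Phi_0$ is
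\[
\frac d4+\frac14\sum_i\bigl(\sigma_i^2-1-\log\sigma_i^2\bigr)+\frac12m^\top JCJm+\frac18\Bigl(\sum_i\sigma_i-\tr J+m^\top Jm\Bigr)^2 .
\]
By Sylvester's law of inertia, $\tr J=\sum_i\operatorname{sign}\sigma_i$. So on compact sets, the energy minus $d/4$ is comparable to $|m|^2+\sum_i(\sigma_i^2-1)^2$. Moreover,
\[
(C^{1/2}JC^{1/2})^2-I=C^{1/2}J\,(CJC-J)\,C^{-1/2},
\]
so $\sum_i(\sigma_i^2-1)^2\asymp|CJC-J|^2$. When $X^\circ=0$,
\[
CJC-J=\diag\bigl(I-WW^\top,\ W^\top W-I,\ 0\bigr).
\]
This vanishes at $a_\star$, so the gap of $\Phi_0$ is $\asymp|m|^2+|CJC-J|^2$.

Now pin all entries of $X^\circ$. The quartic that realizes this penalty is confining, because every $e_i$ occurs among the vectors $v$. Lemma~\ref{lem:add} gives \eqref{eq:orth}. The last assertion holds because $W\mapsto WW^\top$ is a submersion into the symmetric matrices at $W_\star$.
\end{proof}
In the global reading we only add confining polynomials to this one, so all later potentials are confining as well.

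\subsection{Proofs of Theorem~\ref{thm:quartic} and Proposition~\ref{prop:many}}\label{proof:quartic}
\begin{proof}[Proof of Theorem~\ref{thm:quartic}]
We use the global reading with $D=4$. Let $h=\lfloor d/48\rfloor$, $k=3h$ and $n=8k$, so that $2n\le d$. With $k\times k$ blocks and $\kappa=1/\sqrt2$, put
\[
U_\star=\begin{pmatrix}0&0&I&0\\0&-\kappa I&0&\kappa I\\I&0&0&0\\0&\kappa I&0&\kappa I\end{pmatrix}\in\mathrm O(4k),\qquad W_\star=\diag(U_\star,U_\star).
\]
Start from the potential of Lemma~\ref{lem:orth}.

\smallskip\noindent
\textbf{Step 1 (Arbitrary linear penalties).} Pin the two off-diagonal $4k\times4k$ blocks of $W$. Write its diagonal blocks as $U=U_\star+Y$ and $U_\star+Y'$. Squares of entries are realizable by Lemma~\ref{lem:wick}(2). The product of any entry of $Y$ with any entry of $Y'$ is realizable by Lemma~\ref{lem:wick}(4), since the four connecting entries lie in $X^\circ$ or in the blocks just pinned. So we may add the penalty $|Y-Y'|^2$. Near $a_\star$, the gap is now comparable to the squared distance to a copy of $\mathrm O(4k)$, parametrized by $U$.

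For any linear functional $\ell$,
\[
\ell\Bigl(\frac{Y+Y'}2\Bigr)^2=\ell(Y)\ell(Y')+\ell\Bigl(\frac{Y-Y'}2\Bigr)^2=\ell(Y)\ell(Y')+\bigO(F)
\]
is realizable. Adding this penalty produces a gap $\asymp F+\ell(Y)^2$. We can thus impose any linear equation on $Y$.

\smallskip\noindent
\textbf{Step 2 (Free blocks).} Let $U_{\alpha\beta}$ and $Y_{\alpha\beta}$ denote $k\times k$ blocks. Orthonormality of the first two block rows of $U$, linearized at $U_\star$, says that
\[
Y_{13}\ \text{ and }\ Y_{24}-Y_{22}\ \text{ are antisymmetric},\qquad \kappa(Y_{14}-Y_{12})+Y_{23}^\top=0 .
\]
These equations can be solved for any given $Y_{11},Y_{21},Y_{14},Y_{22},Y_{23}$. Every solution extends to a tangent vector of $\mathrm O(4k)$, because the group acts transitively on orthonormal $2k$-frames. Hence the entries of these five blocks have independent differentials on $\mathrm O(4k)$ at $U_\star$.

\smallskip\noindent
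\textbf{Step 3 (Many squares in one product).} By Behrend's theorem \cite{Be}, there is a set $S\subset\{1,\dots,h\}$ with at least $he^{-c\sqrt{\log h}}$ elements in which $b'+b''=2b$ forces $b'=b''=b$. Enumerate the triples
\[
(i,\ i+b,\ i+2b),\qquad1\le i\le h,\quad b\in S,
\]
as $(i_\tau,j_\tau,l_\tau)$ for $1\le\tau\le T$. All indices are at most $k$. After enlarging $c$, we have $T\ge d^2e^{-c\sqrt{\log d}}$. Any two coordinates of a triple determine it.

Using Step 1, impose the linear conditions $Y_{14}=Y_{22}=Y_{23}=0$, together with the condition that
\[
U_{11}=\sum_\tau z_\tau\,e_{i_\tau}e_{j_\tau}^\top,\qquad U_{21}=\sum_\tau z_\tau\,e_{l_\tau}e_{j_\tau}^\top,\qquad\text{where }z_\tau:=(U_{11})_{i_\tau j_\tau}.
\]
By Step 2, these conditions cut $\mathrm O(4k)$ transversally near $U_\star$, in a submanifold $\cM$ on which the $z_\tau$ have independent differentials. The gap now satisfies $F\asymp\dist(\cdot,\cM)^2$ near $a_\star$.

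On $\cM$, orthogonality of the first two block rows is the exact identity $\kappa U_{12}=U_{11}U_{21}^\top$. Consider its $(i_\tau,l_\tau)$ entry. An index $j$ contributes to the product only if both $j-i_\tau$ and $l_\tau-j$ lie in $S$. Their sum is twice the element $j_\tau-i_\tau$ of $S$, so $j=j_\tau$. Thus
\begin{equation}\label{eq:square}
\kappa\,(U_{12})_{i_\tau l_\tau}=z_\tau^2\qquad\text{on }\cM .
\end{equation}

\smallskip\noindent
\textbf{Step 4 (The chain).} Put $z_{T+1}=0$ and impose the linear equations
\begin{equation}\label{eq:linear}
z_{\tau+1}-\kappa\,(U_{12})_{i_\tau l_\tau}=0,\qquad1\le\tau\le T .
\end{equation}
By \eqref{eq:square}, the left side is $z_{\tau+1}-z_\tau^2+\bigO(\dist(\cdot,\cM))$ near $a_\star$. So $F\asymp\dist(\cdot,\cM)^2+Q_2(z)$ there. Lemma~\ref{lem:chain} makes $a_\star$ slow of order $2^{T+1}-2$. Every penalty was added in the global reading, so $a_\star$ is a global minimizer.
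\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
Follow Steps 1--3. Choose the chart $(z,y)$ of $\cM$ as in Lemma~\ref{lem:chain}, and add the penalty $|y|^2$. In \eqref{eq:linear}, replace $z_{\tau+1}$ by $\delta z_\tau$. Then $F\ge0$ everywhere, and
\[
F\asymp\dist(\cdot,\cM)^2+|y|^2+\sum_\tau z_\tau^2(z_\tau-\delta)^2
\]
on a neighborhood of $a_\star$ that does not depend on $\delta$. For small $\delta>0$, this neighborhood contains the $2^T$ points of $\cM$ with $y=0$ and $z\in\{0,\delta\}^T$. At each of them $F$ vanishes and grows quadratically.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:higher}}\label{proof:higher}
\begin{proof}
Let $D=4p$ and $T=\binom{n-2}2$. In both parts $n\ge4$, so $T\ge1$.

\smallskip\noindent
\textbf{Step 1 (Ordering the entries).} List positions $(i,j)$ of an $n\times n$ matrix row by row. In an odd row $i$, let $j$ increase from $i+2$ to $n$. In an even row $i$, let $j$ decrease from $n$ to $i+3$. Stop at the first empty row. Consecutive positions agree in one coordinate and differ by one in the other. The list contains all $T$ positions with $j\ge i+3$, so it has at least $T$ members. Denote the first $T$ by $(i_\tau,j_\tau)$.

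\smallskip\noindent
\textbf{Step 2 (Proof of part (1)).} Use the global reading, and start from Lemma~\ref{lem:orth} with $n=\lfloor d/2\rfloor$ and $W_\star=I$. The entries above the diagonal form a chart of $\mathrm O(n)$ at $I$, so the functions $z_\tau=W_{i_\tau j_\tau}$ have independent differentials there. As entries of $X$, the variables $z_\tau$ and $z_{\tau+1}$ share an index. Their other two indices lie in the same block, so the entry joining those is pinned. By Lemma~\ref{lem:wick}(2) and (3), the monomials $z_{\tau+1}^2$, $z_\tau^pz_{\tau+1}$ and $z_\tau^{2p}$ are realizable. Add the penalty $Q_p(z)$ and apply Lemma~\ref{lem:chain}.

\smallskip\noindent
\textbf{Step 3 (A larger orbit).} For part (2) we use the local reading and a radial potential. Let $k=\lceil d/p\rceil$ and $n=d-k$. Choose an orthogonal decomposition $\R^d=V_1\oplus\dots\oplus V_p$ with $0\le\dim V_\alpha\le k$, and let $\Pi_\alpha$ be the projections. After a generic rotation of the decomposition, the space $V_0=\operatorname{span}(e_{n+1},\dots,e_d)$ satisfies
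\begin{equation}\label{eq:onto}
\Pi_\alpha V_0=V_\alpha,\qquad1\le\alpha\le p .
\end{equation}
Fix distinct numbers $\lambda_1,\dots,\lambda_p>0$ and put $C_\star=\sum_\alpha\lambda_\alpha\Pi_\alpha$. Let $\cM_0$ be the set of $(0,C)$ with $C$ orthogonally conjugate to $C_\star$. We construct a confining $\Phi_0$ of degree $4p$ with
\begin{equation}\label{eq:bott}
F\asymp\dist(\cdot,\cM_0)^2\qquad\text{near }a_\star .
\end{equation}

Work with power series in $\zeta$ modulo $\zeta^{2p+1}$, and put $g_\alpha=\zeta/(1-\lambda_\alpha\zeta)$. A linear combination of the $g_\alpha$ and $g_\alpha^2$ has the form $\zeta P(\zeta)/\prod_\alpha(1-\lambda_\alpha\zeta)^2$ with $\deg P\le2p-1$. If it vanishes modulo $\zeta^{2p+1}$, then $P=0$, and inspection of the poles shows that the combination is trivial. So for every $M>0$ there is a linear functional $\Lambda$ on these truncated series with
\[
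\Lambda(1)=0,\qquad\Lambda(g_\alpha)=1/\lambda_\alpha,\qquad\Lambda(g_\alpha^2)=M .
\]
Since $g_\alpha-g_\beta=(\lambda_\alpha-\lambda_\beta)g_\alpha g_\beta$, it also satisfies
\begin{equation}\label{eq:cross}
\Lambda(g_\alpha g_\beta)=-1/(\lambda_\alpha\lambda_\beta),\qquad\alpha\ne\beta .
\end{equation}
Define
\[
\Phi_0(\theta)=\Lambda\Bigl(\det(I-\zeta C_\star)^{1/2}\,e^{\zeta|\theta|^2/2}\Bigr).
\]
This is a polynomial in $|\theta|^2$ of degree at most $2p$, and the coefficient of $|\theta|^{4p}$ is a positive multiple of $\Lambda(\zeta^{2p})=\Lambda(\prod_\alpha g_\alpha^2)$. Partial fractions in the variable $1/\zeta$ express $\prod_\alpha g_\alpha^2$ as a combination of the $g_\alpha$ and $g_\alpha^2$, in which $g_\alpha^2$ has the positive coefficient $\prod_{\beta\ne\alpha}(\lambda_\alpha-\lambda_\beta)^{-2}$. Thus $\Phi_0$ is confining of degree $4p$ for large $M$.

For $m=0$ we have $\E_{\rho_a}[e^{\zeta|\theta|^2/2}]=\det(I-\zeta C)^{-1/2}$. With $\Sigma=\sum_\alpha g_\alpha\Pi_\alpha$, this gives
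\[
\E_{\rho_a}[\Phi_0]=\Lambda\bigl(\det(I-\Sigma X)^{-1/2}\bigr)
=\Lambda\Bigl(\tfrac12\tr(\Sigma X)+\tfrac14\tr(\Sigma X\Sigma X)+\tfrac18\bigl(\tr(\Sigma X)\bigr)^2\Bigr)+\bigO(|X|^3).
\]
The entropy term contributes $-\frac12\tr(C_\star^{-1}X)+\frac14\tr(C_\star^{-1}XC_\star^{-1}X)+\bigO(|X|^3)$ to the gap. The linear terms cancel. By \eqref{eq:cross}, so do the terms $|\Pi_\alpha X\Pi_\beta|^2$ with $\alpha\ne\beta$. What remains is
\[
F(0,C)=\frac14\sum_\alpha(M+\lambda_\alpha^{-2})\,|\Pi_\alpha X\Pi_\alpha|^2+\frac18\sum_{\alpha,\beta}\Lambda(g_\alpha g_\beta)\tr(\Pi_\alpha X)\tr(\Pi_\beta X)+\bigO(|X|^3).
\]
The matrix $(\Lambda(g_\alpha g_\beta))$ has diagonal entries $M$ and fixed off-diagonal entries, so it is positive definite for large $M$. The Hessian in $C$ is then positive semidefinite. Its kernel is $\{X:\Pi_\alpha X\Pi_\alpha=0\text{ for all }\alpha\}$, which is the tangent space of $\cM_0$.

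Since $F$ is even in $m$, the point $a_\star$ is stationary and the mixed second derivatives vanish there. The Hessian in $m$ at $a_\star$ is $\E_{\rho_a}[\nabla\nabla\Phi_0]=2\nabla_C\E_{\rho_a}[\Phi_0]=C_\star^{-1}\succ0$. By rotation invariance, $F$ and $\nabla F$ vanish on $\cM_0$. Taylor expansion in the normal directions proves \eqref{eq:bott}.

\smallskip\noindent
\textbf{Step 4 (Proof of part (2)).} The entries $X_{ij}$ with $i\le j\le n$ have independent differentials on $\cM_0$ at $a_\star$. To see this, let $Z$ be a symmetric matrix that is supported in the leading $n\times n$ block and orthogonal to the tangent space of $\cM_0$. Then $ZV_0=0$, and $Z$ commutes with every $\Pi_\alpha$. By \eqref{eq:onto}, $ZV_\alpha=\Pi_\alpha ZV_0=0$ for all $\alpha$, so $Z=0$.

Pin $X_{ii}$ for $i\le n$ and $X_{i,i+1}$ for $i<n$. These equations cut $\cM_0$ transversally near $a_\star$, in a submanifold $\cM$, and now $F\asymp\dist(\cdot,\cM)^2$. The entries $z_\tau=X_{i_\tau j_\tau}$ from Step 1 are not among those just pinned, so they have independent differentials on $\cM$. Consecutive ones share an index, and their other two indices differ by one. By Lemma~\ref{lem:wick}(2) and (3), $Q_p(z)$ is realizable. Add this penalty and apply Lemma~\ref{lem:chain}. Each of the finitely many perturbations has degree at most $4p$ and can be taken arbitrarily small, so the final potential is still confining of degree $4p$.
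\end{proof}

\end{document}
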